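# Generic Faults Cannot Hide: Closing the World Model Transfer Gap in Polynomially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribution tells us when a world model went wrong. To transfer a policy, we must also repair the mechanisms at fault. This is difficult because one observed transition may involve many mechanisms, and sometimes only the return is observed. We study the number of real episodes needed when $K$ out of exponentially many candidate faults are present. Even sparse, sign-consistent and non-interacting faults can require a number of episodes exponential in $K$. We prove that this barrier rests on coincidences between the fault rates. If the rates are slightly random, then for any fixed order of interaction, polynomially many episodes suffice to repair the model and find a near-optimal real policy. The world model and the fault locations may be adversarial. The bound does not depend on the numbers of states and actions, is polylogarithmic in the number of mechanisms, and needs no coverage assumption or access to intermediate resets. The proof uses a monitor that raises few alarms, yet catches every influential fault in one of them.

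## 1 Introduction

A policy optimized in a world model tends to find the places where the model is too generous, and its real return falls short of its imagined one. Li et al. [1] call this shortfall the *world model transfer gap*. They attribute it to the time steps of a real trajectory, assuming that the causal errors are sparse, share a sign and interact little. They leave open how to drive active model improvement, and how to treat non-Markov environments and models whose states differ from the real ones.

Knowing the responsible step does not determine the repair. A failed jump may involve the mechanisms for wind, friction and contact at once. The planner then proposes another route, which may meet the same fault or a new one. If both faults cost the same, the two failures look alike and the progress made is invisible. In Sec. 4, nesting this ambiguity $K$ times forces an exponential search, although no rollout meets more than one fault.

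Existing guarantees do not cover this situation. Jiang [2] repairs a simulator that is wrong at a few state-action pairs, but each real transition there shows which pair was used. Bounds for reward repair and trajectory-level feedback grow polynomially with the feature dimension or the number of states [3, 4]. Sparse bandit bounds are polynomial in the ambient dimension [5], unless well-conditioned exploration or random contexts are available [6, 7]. App. B gives further comparisons.

In this paper we show that one more assumption makes repair tractable: the fault *rates* are generic. This is a smoothed form [8] of causal faithfulness [9]. Exponentially many near-coincidences among the rates remain possible at polynomial precision, so a union bound does not suffice. Instead we limit what the debugger learns about a fault until that fault has been caught. Our contributions are:

- **Polynomial repair.** We close the transfer gap and find a near-optimal real policy in polynomially many episodes, with either state feedback or returns alone (Thm. 3.1).
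- **Root-cause capture.** Among arbitrarily chosen adaptive tests, a monitor selects a few that expose every influential generic fault. This part needs neither sign consistency nor bounded interaction (Thm. 3.3).
- **Lower bounds.** Dropping genericity, bounded interaction or optimism of the model rules out a polynomial bound. For returns alone and fixed $K$, we determine the worst-case cost up to a logarithm (Sec. 4).

## 2 Background

**World models with selectors.** As in [1], binary selectors switch mechanisms between two versions. Here each element of a library $\mathcal X$ is a mechanism together with a known way in which it might fail. A *stage* is the stretch between two observations of the real state.

**Definition 2.1 (Selector SCM).** The states $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_{H+1}$, the actions $\mathcal A$ and the library $\mathcal X$ are finite sets of any size, with $\mathcal S_1=\{s_1\}$. An episode follows
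$$s_{h+1}=f(s_h,a_h,Z_h,U_h)\quad(1\le h\le H),\qquad Y=f_Y(s_{H+1})\in[0,1],$$
where $Z_h\in\{0,1\}^{\mathcal X}$. For fixed $(s,a,u)$, the map $z\mapsto f(s,a,z,u)$ is a decision tree that reads at most $T$ selectors. For rates $b\in[0,1]^{\mathcal X}$, the model $\mathcal M_b$ draws all the $U_h$ and all the $Z_{h,x}\sim\mathrm{Bernoulli}(b_x)$ independently.

The world model is $\mathcal M_0$ and the real world is $\mathcal M_{b^*}$. The debugger knows the family $(\mathcal M_b)$ and may compute with it freely. It runs real episodes from $s_1$ and sees their states and actions. It never sees $Z_h$ or $U_h$.

Policies are maps $\pi:\mathcal S\to\mathcal A$. Write $J(\pi,b)$ for the expected return in $\mathcal M_b$ and $J^*(b)=\max_\pi J(\pi,b)$. The vector $b_C$ equals $b$ on $C$ and zero elsewhere, and $\partial_x=\partial/\partial b_x$.

Two cases are of particular interest.

- *State feedback.* Every time step is a stage, and mechanisms may be shared across states and overlap in any way.
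- *Returns alone.* There is one stage, an action is an entire controller, and the final state is a coin whose bias is the return. The debugger can toss this coin itself. The real world may then be any black box with the right expected returns, including a non-Markov one that shares no states with the model.

**Interaction coefficients.** For $V:\mathcal S\to[0,1]$, the expected next value in $\mathcal M_b$ is multilinear in the rates:
$$(P_bV)(s,a)=\sum_{D\subseteq\mathcal X}c^V_D(s,a)\,b^D,\qquad b^D=\prod_{x\in D}b_x. \tag{1}$$
The known numbers $c_D^V$ are the Möbius coefficients of the game whose players are the selectors of one stage. A set $B$ has *order $r$* if $c_D^V\equiv0$ for all $V$ and all $D\subseteq B$ with $|D|>r$.

## 3 Debugging Generic Faults

We first state the guarantee and then describe the algorithm. Parameters and proofs are in App. C.

### 3.1 Closing the Transfer Gap

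Fix the family $(\mathcal M_b)$ and an unknown set $B\subseteq\mathcal X$ of *faults*, outside which $b^*$ vanishes. The debugger knows $K$, $r$ and $\sigma$, with $1\le r\le K$. The first three assumptions are model-level analogues of those in [1].

**Assumption 1 (Sparsity).** $|B|\le K$.

**Assumption 2 (Bounded interaction).** $B$ has order $r$.

This holds if no real stage reads more than $r$ faults. Interactions between different stages are unrestricted.

**Assumption 3 (Sign consistency).**

1. *Optimism:* $J^*(b^*_C)\ge J^*(b^*)$ for every $C\subseteq\mathcal X$.
2. *No reversal:* for every $x\in B$, every $(s,a)$, and every optimal value function $V$ of a model with $K$-sparse rates, $\partial_x(P_bV)(s,a)$ does not take both signs on $b\in[0,1]^B$.

Optimism is in the spirit of Jiang's condition [2]. No reversal is automatic when $r=1$. Both parts hold, for example, when a firing fault ends the episode with return zero.

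**Assumption 4 (Generic rates).** The rates $(b^*_x)_{x\in B}$ are random, and the conditional law of each given the others has density at most $1/\sigma$.

For example, an adversary may choose the model, the set $B$ and one interval of length $\sigma$ per fault. Each rate is then drawn uniformly from its interval.

**Theorem 3.1 (Polynomial repair).** There is an absolute constant $c$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and
$$\Gamma=\frac{2KHT\ln(|\mathcal X|+2)}{\varepsilon\sigma\delta}.$$
Under Assumptions 1–4, Algorithm 2 uses at most $\Gamma^{cr^2}$ real episodes. With probability at least $1-\delta$ over the rates, the episodes and its own coins, it returns a $K$-sparse vector $\hat b$, a policy $\pi$ that is optimal in $\mathcal M_{\hat b}$, and a list $C$ of at most $\Gamma^{cr}$ mechanisms such that:

- **(a) Optimality.** $J(\pi,b^*)\ge J^*(b^*)-\varepsilon$.
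- **(b) Closed gap.** $0\le J(\pi,\hat b)-J(\pi,b^*)\le\varepsilon$.
- **(c) Root causes.** $C$ contains every fault $x$ with $|\partial_xJ(\pi',b^*)|\ge\varepsilon$ for some policy $\pi'$ deployed during the run.

Without optimism, (c) and the upper bound in (b) still hold, and (a) holds with $\min_{C'}J^*(b^*_{C'})$ in place of $J^*(b^*)$.

The first deployed policy is optimal in $\mathcal M_0$, so (c) covers the original transfer gap. To our knowledge, even the following special case is new.

**Corollary 3.2 (Sparse linear bandits).** Consider any finite set of actions with known baselines $\mu_0(a)\in[0,1]$ and features $u(a)\in\mathbb R^d_{\ge0}$, where $\|u(a)\|_1\le L$ and $L\ge1$. Suppose rewards lie in $[0,1]$ and have mean $\mu_0(a)-\langle u(a),b^*\rangle$, where $b^*\in[0,1]^d$ satisfies Assumptions 1 and 4. Then $\mathrm{poly}(K,L,\log d,1/\varepsilon,1/\sigma,1/\delta)$ pulls suffice to find an $\varepsilon$-optimal action with probability $1-\delta$.

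### 3.2 Surprise-Driven Debugging

A *query* $q=(\pi,F)$ consists of a policy and a statistic $F$ of the observed episode, with values in $[-1,1]$. Its mean in $\mathcal M_b$ is $\mu_q(b)$. The *influence* of $x$ on $q$ is $|\partial_x\mu_q(b)|$.

The debugger learns about the real world only through a monitor, which is a version of the median mechanism [10]. The monitor has a precision $\gamma$ and a budget $N\ge2$. It keeps a set $\mathcal G$ of candidates, initially all $K$-sparse rate vectors whose entries are multiples of $\gamma^2/(2KH)$. It uses the soft threshold
$$\chi(e)=\begin{cases}0&e\le\gamma,\\ (N^{e/\gamma-1}-1)/(N-1)&\gamma\le e\le2\gamma,\\ 1&e\ge2\gamma.\end{cases}$$

> **Algorithm 1: Monitor.** Input: a query $q=(\pi,F)$ and the average $\bar F$ over real episodes of $\pi$.
>
> 1. Let $p$ be the lower median of $(\mu_q(g))_{g\in\mathcal G}$. Draw $\omega$ uniformly from $[0,1)$.
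> 2. If $\omega<\chi(\bar F-p)$, raise alarm $+1$, delete all $g$ with $\mu_q(g)\le p$, and go to line 1.
> 3. If $\omega<\chi(p-\bar F)$, raise alarm $-1$, delete all $g$ with $\mu_q(g)\ge p$, and go to line 1.
> 4. Otherwise report outcome $0$ and answer $p$.

Each pass through these lines is a *probe*, with outcome in $\{-1,0,1\}$.

**Theorem 3.3 (Generic faults cannot hide, informal).** Suppose Assumptions 1 and 4 hold, $\gamma$ is small enough, and the queries depend on the data only through earlier outcomes. Then the monitor raises $O(K\log(KH|\mathcal X|/\gamma))$ alarms. With high probability, any fault with noticeable influence on a query has comparable influence on an alarm raised no later than that query. The loss in influence is polynomial in $K$, $1/\sigma$ and $1/\delta$, and only polylogarithmic in $N$, $|\mathcal X|$, $H$ and $1/\gamma$.

The debugger therefore suspects the mechanisms exercised during alarms, and plans optimistically over their rates. Let $\mathcal D$ be the family of subsets of $\mathcal X$ of size at most $r$, and put $\theta(b)=(b^D)_{D\in\mathcal D}$. Call $b$ *admissible* if it is supported in a set of size at most $K$ and order $r$.

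For a policy $\pi$, write $\operatorname{avg}[G]$ for the real expectation of $\frac1H\sum_hG(s_h,a_h,s_{h+1})$. Given $\pi$ and a value function $V$, the debugger asks for
$$J(\pi,b^*),\qquad d_x=\operatorname{avg}[e_x(s,a)]/W,\qquad y^w=\operatorname{avg}[w(s,a)V(s')],\qquad \varphi^w_D=\operatorname{avg}[w(s,a)c^V_D(s,a)]. \tag{2}$$
Here $x\in\mathcal X$, $D\in\mathcal D$ and $W=(2T+1)^r$. The function $e_x$ is a known measure of exposure to $x$ (Lemma C.1). The weight $w$ ranges over the constant $1$ and the functions
$$w_{B',x}(s,a)=\operatorname{sign}\partial_x(P_bV)(s,a)\big|_{b=\frac12\mathbf 1_{B'}},\qquad |B'|\le K,\ x\in B'.$$
The statistic for $\varphi^w_D$ is divided by $W$ before it is queried, and the answer is scaled back. Hats on the quantities in (2) denote the monitor's answers.

> **Algorithm 2: Surprise-driven debugging.** Start with no suspects, $C=\emptyset$, and an empty list of constraints. Repeat:
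>
> 1. Choose an admissible $b$ that maximizes $J^*(b_C)$ subject to $|\langle\hat\psi,\theta(b)\rangle-\hat y|\le\kappa$ for every listed pair $(\hat\psi,\hat y)$.
> 2. Let $V$ be the optimal value function of $\mathcal M_{b_C}$, and let $\pi$ be greedy for it at every state. Run $\pi$ for $n_0$ real episodes. Pass all the queries (2) to the monitor, using this one batch.
> 3. If there was an alarm, add to $C$ every $x$ with $\hat d_x\ge\zeta'/(4HW)$, and empty the list.
> 4. Otherwise, if $\hat J\ge J^*(b_C)-\varepsilon/2$, return $(b_C,\pi,C)$.
> 5. Otherwise append $(\hat\psi,\hat y^1)$ to the list. Here $\hat\psi_D=\hat\varphi^1_D$ if $D\subseteq C$ or $|\hat\varphi^1_D|\le2\tau$, and $\hat\psi_D=0$ for all other $D$.

All ties are broken by fixed rules.

**Example.** Suppose a new route avoids the wind fault but meets an unknown friction fault. To stay silent, the monitor must predict the loss from friction to precision $\gamma$. Its earlier outcomes say almost nothing about the fine digits of the friction rate, so this is unlikely. An alarm follows, and friction becomes a suspect.

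**Design choices.**

*Hiding the data.* A planner that saw the raw averages could choose a policy tailored to an uncaught rate, so that the fault's effect matches the prediction. The monitor prevents this.

*Soft thresholds.* The slope of $\chi$ is proportional to $\chi+1/(N-1)$. Information leakage is therefore charged to the few alarms, while the many silent probes cost almost nothing.

*Keeping small coefficients.* Line 5 retains the small coefficients of unsuspected mechanisms. Treated as noise, they could be amplified by the square root of the number of features. Kept as features, they have small Euclidean norm and do little harm.

## 4 Hard Instances

We ask whether the debugger can do without **(Q1)** generic rates, **(Q2)** bounded interaction, or **(Q3)** optimism. All instances have $H=1$. A debugger *succeeds* if it returns an $\varepsilon$-optimal policy with probability at least $2/3$ for every location of the faults.

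**Theorem 4.1 (Q1: equal rates hide faults).**

**(a)** Let $T\ge K$, $\varepsilon\le1/16$ and $0\le\sigma\le1/2$. Put $m=\lfloor T/K\rfloor\lfloor1/(8\varepsilon)\rfloor+1$. There is a family with $|\mathcal X|\le2m^K$ that satisfies Assumptions 1–3 with $r=1$, and has independent rates uniform on $[1-\sigma,1]$, on which every successful debugger needs at least
$$\frac{\min\{m^K,\ \sigma^{-2}\}}{3072\,\varepsilon^2}$$
episodes. When $\sigma=0$, all rates equal $1$ and the minimum is $m^K$.

**(b)** For $H=1$, under sparsity and optimism alone, $2^{O(K^2)}(T/\varepsilon)^K\varepsilon^{-2}\ln(2T/(\varepsilon\delta))$ episodes suffice to find an $\varepsilon$-optimal policy with probability $1-\delta$.

For fixed $K$, the worst-case cost is thus $\tilde\Theta(T^K\varepsilon^{-K-2})$. Part (a) also shows that Thm. 3.1 must depend polynomially on $1/\sigma$.

The action in (a) can instead be entered one bit per stage, with every state visible. All errors then occur in the last step. So even a perfect attribution to time steps does not remove the exponential cost.

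**Theorem 4.2 (Q2 and Q3).** Let $\varepsilon<1/2$.

**(a)** For $T\ge r$, there is a family satisfying Assumptions 1–4 with $K=r$, $\sigma=1/(2r)$ and $|\mathcal X|\le T$ on which success requires $\frac23\lfloor T/r\rfloor^r-1$ episodes.

**(b)** If only optimism is dropped, success can require $\frac23|\mathcal X|-1$ episodes, even with $K=T=r=1$ and $\sigma=1/2$.

## 5 Conclusions

Sparse, sign-consistent and weakly interacting errors can be exponentially expensive to repair, because one fault can imitate another. Slightly random rates remove this obstacle for every world model and every placement of the faults. A few surprising deployments then expose all influential faults, and polynomially many further episodes yield a repaired model and a near-optimal real policy.

## References

[1] M. Li, K.-Z. Lee, M. Dennis, E. Bareinboim. Counterfactual debugging the world model transfer gap. arXiv:2611.35226, 2026.

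[2] N. Jiang. PAC reinforcement learning with an imperfect model. AAAI, 2018.

[3] S. Hatgis-Kessell, L. M. Bhamidipaty, E. Brunskill. Repairing reward functions with feedback to mitigate reward hacking. arXiv:2510.13036.

[4] Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.

[5] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

[6] B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.

[7] V. Sivakumar, Z. S. Wu, A. Banerjee. Structured linear contextual bandits: a sharp and geometric smoothed analysis. ICML, 2020.

[8] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. JACM, 2004.

[9] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI, 1995.

[10] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC, 2010.

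[11] C. Qu, L. Shi, K. Panaganti, P. You, A. Wierman. Hybrid transfer reinforcement learning. arXiv:2411.03810.

[12] A. Wagenmaker et al. Overcoming the sim-to-real gap. arXiv:2410.20254.

[13] C. Dann, Y. Mansour, M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.

[14] N. Golowich, A. Moitra, D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC, 2024.

[15] J. Dong, L. F. Yang. Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998.

[16] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. Annals of Statistics, 2013.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[18] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.

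[19] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

[20] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. F. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.

[21] S. Du et al. Bilinear classes: a structural framework for provable generalization in RL. ICML, 2021.

[22] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[23] S. Baswana, K. Choudhary, L. Roditty. Fault tolerant subgraph for single source reachability: generic and optimal. STOC, 2016.

# Appendices

## A Limitations and Future Work

**Limitations.** We bound real episodes only. The algorithm enumerates exponentially many candidates, its polynomial has large exponents, and we report no experiments. The possible failure modes must belong to a known library, although that library may be exponentially large. A fault with rate exactly one is not generic. The list $C$ may contain innocent mechanisms.

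**Future directions.** The optimal exponent lies between $r$ and $O(r^2)$, and we have not determined it. We also do not know whether the no-reversal condition is needed for $r\ge2$, or whether the debugger can be made computationally efficient.

## B Extended Related Work

**Transfer from imperfect models.** Jiang [2] is the closest work on sample complexity. It allows arbitrary errors at the incorrect state-action pairs, which we do not, but it does not address hidden or overlapping causes. Qu et al. [11] identify a shifted region at a cost polynomial in the number of states. Wagenmaker et al. [12] use low-rank structure and a uniformly accurate simulator. Dann et al. [13] control value gaps through online learning and coverage.

**Sparse bandits and RL.** Earlier smoothed analyses perturb the contexts in every round [7], which supplies exploration. We perturb only $K$ numbers, once, and leave the features adversarial. Golowich et al. [14] obtain polylogarithmic dependence on the dimension when the entire MDP is sparse and linear, at a cost polynomial in the number of actions. Here only the discrepancy is sparse. The exponential lower bounds of Dong and Yang [15] arise from misspecification, whereas Thm. 4.1 is exactly realizable.

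**Faithfulness.** Excluding all approximate cancellations can exclude most parameter values [16]. Our argument only needs to avoid cancellations along one run.

**Techniques.** The monitor combines halving [17] with the median mechanism [10]. Charging leakage to alarms, separately for each coordinate, follows the sparse vector technique and its individual accounting [18]. Comparing two runs with shared coins is standard in replicability [19]. The linear constraints and the determinant argument come from [20, 21], and barycentric spanners from [22]. The tree in Thm. 4.1 resembles the extremal example for fault-tolerant reachability [23]. Thm. 4.2(b) is the usual needle example, as in [2]. The new step is to use limited leakage to force generic faults into a short list, and then to explore using that list.

## C Theory Details

### C.1 Coefficients and Influences

The mean of a query is multilinear in the $H$ probabilities $\Pr[Z_{h,x}=1]$ and lies in $[-1,1]$. Hence, for all $b$,
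$$|\partial_x\mu_q(b)|\le2H,\qquad|\partial_x^2\mu_q(b)|\le4H^2. \tag{3}$$

**Lemma C.1 (Exposure).** There are known numbers $\bar c_D(s,a)$ such that $|c_D^V|\le\bar c_D$ for all $V:\mathcal S\to[0,1]$, and $\sum_{D\in\mathcal D}\bar c_D\le W$. Define $e_x=\sum_{D\in\mathcal D:\,x\in D}\bar c_D$. Then the quantities in (2) satisfy $\sum_xd_x\le r$. Under Assumption 2, every $x\in B$ and every query $q$ with policy $\pi$ satisfy
$$|\partial_x\mu_q(b^*)|\le2HWd_x.$$

*Proof.* Fix $(s,a,u)$. We may assume that no path of the tree reads a selector twice. The indicator of a leaf is a product of at most $T$ factors $z_x$ or $1-z_x$.

Padding the answer strings with zeros shows that at most $\binom Tj$ leaves have exactly $j$ factors of the first kind. Each such leaf expands into at most $\binom Ti$ monomials of degree $i+j$, with coefficients $\pm1$. The total number of monomials of degree at most $r$ is therefore at most
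$$\sum_{i+j\le r}\binom Ti\binom Tj=\sum_{k\le r}\binom{2T}k\le W.$$
Let $\bar c_D$ be the expected number, over $u$, of leaves whose expansion contains $z^D$. This gives the first claim. It also gives $e_x\le W$ and $\sum_xe_x\le rW$, so $\sum_xd_x\le r$.

Let $G_h(s')\in[-1,1]$ be the real conditional mean of $F$ given $s_1,\dots,s_h$ and $s_{h+1}=s'$. By the product rule,
$$\partial_x\mu_q(b^*)=\sum_h\mathbb E\big[\partial_x(P_bG_h)(s_h,a_h)|_{b=b^*}\big],$$
where $G_h$ is held fixed. Apply (1) to $(1+G_h)/2$. Only sets $D\subseteq B$ with $x\in D$ and $|D|\le r$ contribute, so the integrand is at most $2e_x(s_h,a_h)$ in absolute value. ∎

**Lemma C.2 (No masking).** Let $g$ be a multilinear polynomial of degree at most $r-1$ in at most $K-1$ variables, which does not take both signs on the unit cube. If all coordinates of $b$ lie in $[\alpha,1-\alpha]$, then every coefficient of $g$ has absolute value at most $(K/\alpha)^{r-1}|g(b)|$.

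*Proof.* Assume $g\ge0$. For a set $D$ of variables, consider the $2^{|D|}$ values of $g$ obtained from $b$ by setting these variables to $0$ or $1$. The mixed derivative $\partial_Dg(b)$ is a signed sum of these values. The value $g(b)$ is an average of them with weights at least $\alpha^{|D|}$. Hence $|\partial_Dg(b)|\le\alpha^{-|D|}g(b)$.

Now write $g(z)=\sum_{|D|\le r-1}\partial_Dg(b)\prod_{x\in D}(z_x-b_x)$. There are at most $K^{r-1}$ terms, and each product has coefficients in $[-1,1]$. ∎

### C.2 Correctness of the Monitor

We analyze an *idealized* monitor. In $\mathcal M_b$, it first projects $\bar F$ onto $[\mu_q(b)-\gamma^2,\mu_q(b)+\gamma^2]$. Sec. C.3 shows that this projection is rarely active. For $\alpha,\zeta\in(0,1]$, put
$$M=\big\lceil K\log_2(1+2KH|\mathcal X|\gamma^{-2})\big\rceil,\qquad\Lambda=(M+4)\ln N,\qquad\zeta'=\frac{\alpha^4\zeta}{1536\,\Lambda}. \tag{4}$$

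Say that $x$ *escapes at probe $i$* if its influence on that probe's query is at least $\zeta$, while its influence is below $\zeta'$ at every probe $j\le i$ that raises an alarm. In particular, probe $i$ then has outcome $0$.

**Theorem C.3 (Formal version of Thm. 3.3).** Suppose $\gamma\le\alpha^2\zeta\zeta'/(384H^2)$. Let the queries be chosen by a deterministic rule from the previous outcomes, for at most $N$ probes. A batch of episodes may be reused across queries. The idealized monitor satisfies the following.

**(i)** For every $K$-sparse $b$, it raises at most $M$ alarms, and every answer is within $3\gamma$ of $\mu_q(b)$.

**(ii)** Fix $x$ and all other rates, at most $K-1$ of which are nonzero. If $b_x$ is uniform on $[0,1]$, then $x$ escapes with probability at most $\alpha$.

*Proof of (i).* Round $b$ down to a candidate $\tilde b$. By (3), $|\mu_q(\tilde b)-\mu_q(b)|\le\gamma^2$ for every query.

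An alarm $+1$ requires $\bar F>p+\gamma$. Then $\mu_q(\tilde b)>p+\gamma-2\gamma^2\ge p$, so $\tilde b$ survives. The case $-1$ is symmetric. Each alarm deletes at least half of the candidates, and initially there are at most $2^M$. So there are at most $M$ alarms.

Outcome $0$ requires $|\bar F-p|<2\gamma$, which gives the accuracy claim. Neither argument uses the limit on the number of probes.

*Proof of (ii).* Let $\ell_0=48\gamma/(\alpha^2\zeta)$. The hypothesis gives $\ell_0\le\zeta'/(8H^2)$. Divide $[0,1]$ into equal intervals of length $\ell\in[\ell_0,2\ell_0]$. By (3), on each interval the derivative $\partial_x\mu_q$ varies by at most $4H^2\ell\le\zeta'$.

Choose an interval uniformly, and draw $t,t'$ independently and uniformly from it. Run the process with $b_x=t$ and with $b_x=t'$. Use independent episodes but the same coins $\omega_1,\omega_2,\dots$. Given the interval and the coins, the two runs are independent and identically distributed. By Jensen's inequality,
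$$\Pr[x\text{ escapes}]^2\le\Pr[x\text{ escapes in both runs}]. \tag{5}$$

Suppose $x$ escapes in both runs, and let $i$ be the first probe at which it escapes in either. As long as the earlier outcomes agree, the runs have the same query and the same median.

*Case 1: the outcomes agree through probe $i$.* Both outcomes at $i$ are $0$, so the two true means differ by at most $4\gamma+2\gamma^2\le6\gamma$. The derivative of this query has magnitude at least $\zeta-\zeta'\ge\zeta/2$ throughout the interval. Hence $|t-t'|\le12\gamma/\zeta$. This event has probability at most $24\gamma/(\zeta\ell)\le\alpha^2/2$.

*Case 2: the outcomes first differ at a probe $j\le i$.* One run raises an alarm at $j$. In that run $x$ escapes at probe $i$ or later, so its influence at $j$ is below $\zeta'$. Its influence on this query is thus at most $2\zeta'$ throughout the interval, and
$$|\bar F_j-\bar F'_j|\le2\zeta'\ell+2\gamma^2\le\Delta:=\frac{\alpha^2\gamma}{4\Lambda}.$$
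It remains to bound the probability that the first disagreement occurs at a probe with $|\bar F_j-\bar F_j'|\le\Delta$.

The function $\ln(\chi+\frac1{N-1})$ is Lipschitz with constant $(\ln N)/\gamma$. Thus, whenever $|e-e'|\le\Delta$,
$$|\chi(e)-\chi(e')|\le(N^{\Delta/\gamma}-1)\Big(\chi(e)+\frac1{N-1}\Big).$$
Condition on both histories and on $\bar F_j,\bar F'_j$. The coin $\omega_j$ is still uniform. If the runs have agreed so far and the averages are within $\Delta$, the probability of a disagreement at $j$ is at most
$$(N^{\Delta/\gamma}-1)\Big(\chi(e)+\chi(-e)+\frac2{N-1}\Big),\qquad e=\bar F_j-p_j.$$
Here $\chi(e)+\chi(-e)$ is the conditional probability of an alarm in the first run. By (i), the expected sum of these probabilities is at most $M$. Summing over at most $N$ probes bounds the probability of Case 2 by
$$(N^{\Delta/\gamma}-1)(M+4)\le2\Lambda\Delta/\gamma=\alpha^2/2,$$
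where we used $e^u-1\le2u$ on $[0,1]$.

The right side of (5) is therefore at most $\alpha^2$. ∎

### C.3 Correctness of Surprise-Driven Debugging

*Proof of Thm. 3.1.*

**Step 0: parameters.** Put
$$Q=(K+1)^r,\quad\alpha=\frac{\sigma\delta}{6K},\quad\xi=\frac\varepsilon{4H},\quad\tau=\frac{\xi^2}{48QW},\quad\zeta=\frac{\tau(\alpha/K)^r}{2QW}.$$
If $b$ is $K$-sparse, then $\theta(b)$ has at most $Q$ nonzero entries, all in $[0,1]$.

Given $\gamma$, let $N=\lceil1/\gamma\rceil(|\mathcal X|+1)^{6K}$ and define $M,\Lambda,\zeta'$ by (4). Put
$$\kappa=6QW\gamma,\quad\bar C=\frac{8rHWM}{\zeta'},\quad R=(\bar C+1)^r,\quad n=\Big\lceil\frac{R^2W}\tau\Big\rceil,\quad n_0=\Big\lceil\frac{2\ln(4N/\delta)}{\gamma^4}\Big\rceil.$$
We choose $\gamma$ so that
$$\gamma\le\frac{\alpha^2\zeta\zeta'}{384H^2(M+1)n}. \tag{6}$$

This is possible because the right side depends on $\gamma$ only through logarithms. Indeed, let $L_\gamma=\ln(1/\gamma)\ge1$. Then $M$ and $\Lambda$ are at most $(\Gamma L_\gamma)^{O(1)}$. The numbers $1/\zeta'$ and $\bar C$ are at most $(\Gamma L_\gamma)^{O(r)}$, and $n\le(\Gamma L_\gamma)^{O(r^2)}$. So (6) follows from $\gamma\le(\Gamma L_\gamma)^{-c_1r^2}$ for an absolute constant $c_1$.

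Take $\gamma=\Gamma^{-c_2r^2}$. Since $r\le\Gamma$, we have $L_\gamma\le c_2\Gamma^3$. Since $\Gamma\ge2$, any constant $c_2\ge2$ with $c_2\ge c_1(4+\log_2c_2)$ works.

Inequality (6) implies the hypothesis of Thm. C.3, together with
$$3\gamma\le\frac{\zeta'}{8HW},\qquad3W\gamma\le\tau,\qquad3\gamma\le\frac\varepsilon8,\qquad9n\kappa^2\le\frac{\xi^2}2. \tag{7}$$

The algorithm stops with failure if line 1 is infeasible, if $\mathcal G$ becomes empty, or if it has not returned after $(M+1)n$ rounds. It therefore uses at most $(M+1)nn_0\le\Gamma^{O(r^2)}$ episodes. A round contains at most $(|\mathcal X|+1)^{2K+4}$ queries. By Thm. C.3(i) and (6), the idealized run makes at most $N$ probes.

**Step 1: the good event.** The queries of a round are fixed before its batch is drawn. By Hoeffding's inequality and a union bound, the actual and idealized runs coincide except with probability $\delta/2$.

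The algorithm depends on the data only through the monitor's outcomes, so Thm. C.3(ii) applies. Condition on the other rates and use the density bound. A given fault escapes with probability at most $\alpha/\sigma$. Its rate lies outside $[\alpha,1-\alpha]$ with probability at most $2\alpha/\sigma$. Over all faults, these probabilities sum to at most $\delta/2$.

From now on, assume that the runs coincide, that no fault escapes, and that all fault rates lie in $[\alpha,1-\alpha]$.

**Step 2: the suspects.** A mechanism added in line 3 has $d_x\ge\zeta'/(8HW)$ by (7). Since $\sum_xd_x\le r$ and at most $M$ rounds contain an alarm, we have $|C|\le\bar C$ throughout.

Suppose a fault $x$ has influence at least $\zeta$ on a query. It does not escape, so it has influence at least $\zeta'$ on an alarm in that round or an earlier one. In the round of that alarm, Lemma C.1 gives $d_x\ge\zeta'/(2HW)$, so line 3 adds $x$ to $C$.

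Applied to the return query, with $\zeta\le\varepsilon$, this proves (c). It also shows that *in a round without alarms, every $x\in B\setminus C$ has influence below $\zeta$ on every query.*

**Step 3: unsuspected faults have small coefficients.** Consider a round without alarms. Fix $x\in B\setminus C$ and let $w=w_{B,x}$. Hold $\pi,V,w$ fixed, and regard the expectations in (2) as functions of the real rates $b\in[0,1]^B$. By (1) and Assumption 2,
$$y^w(b)=\sum_{D\subseteq B,\,|D|\le r}\varphi_D^w(b)\,b^D. \tag{8}$$
Differentiating at $b^*$ gives
$$\operatorname{avg}\big[w\,\partial_x(P_bV)|_{b=b^*}\big]=\partial_xy^w-\sum_D(b^*)^D\,\partial_x\varphi_D^w\le\zeta+QW\zeta\le2QW\zeta,$$
where the inequality uses Step 2.

By no reversal, the integrand on the left equals $|\partial_x(P_bV)|$ at $b^*$. This is also true where $w(s,a)=0$: there, Lemma C.2 at the center of the cube shows that the derivative vanishes identically.

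Now apply Lemma C.2 at $b^*$ to the polynomial $\partial_x(P_bV)(s,a)$. Its coefficients are the $c_D^V(s,a)$ with $x\in D\subseteq B$. Averaging over $(s,a)$ gives
$$|\varphi_D^1|\le(K/\alpha)^{r-1}\,2QW\zeta\le\tau\qquad\text{for all }D\in\mathcal D\text{ with }D\subseteq B,\ D\not\subseteq C. \tag{9}$$

**Step 4: the returned policy is good.** Each $\hat\varphi_D^1$ is within $3W\gamma\le\tau$ of $\varphi^1_D$. By (9), line 5 never discards a coordinate $D\subseteq B$. Equation (8) with $w=1$ then gives
$$|\langle\hat\psi,\theta(b^*)\rangle-\hat y^1|\le3QW\gamma+3\gamma\le\kappa.$$
So $b^*$ is always feasible in line 1, and $J^*(b_C)\ge J^*(b^*_C)$. When the algorithm returns,
$$J(\pi,b^*)\ge\hat J-3\gamma\ge J^*(b_C)-\varepsilon\ge J^*(b^*_C)-\varepsilon.$$
Since $J(\pi,\hat b)=J^*(b_C)$, this proves the claims made without optimism. With optimism, $J^*(b^*_C)\ge J^*(b^*)\ge J(\pi,b^*)$, which completes (a) and (b).

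**Step 5: the algorithm returns.** Suppose that $n$ consecutive rounds, numbered $1,\dots,n$, all append a constraint. They share the same set $C$.

Let $b^j$ and $\pi_j$ be the choices in round $j$. Let $\varphi^{(j)}$ and $y^{(j)}$ be the true values of $\varphi^1$ and $y^1$ in that round. Let $\psi^j$ be $\varphi^{(j)}$ with the coordinates discarded in line 5 set to zero. Then $\|\psi^j\|_1\le W$, and $|\psi_D^j|\le3\tau$ for $D\not\subseteq C$. Hence
$$\sum_{D\not\subseteq C}(\psi_D^j)^2\le3\tau W. \tag{10}$$

Put $v^j=\theta(b^j)-\theta(b^*)$. This vector has at most $2Q$ nonzero entries, all in $[-1,1]$. Both $b^j$ and $b^*$ satisfy the earlier constraints, so
$$|\langle\psi^i,v^j\rangle|\le2\kappa+2Q\cdot3W\gamma=3\kappa\qquad(i<j). \tag{11}$$

In round $j$, the Bellman equation $V(s)=(P_{b_C^j}V)(s,\pi_j(s))$ holds at every nonterminal state. Since $b^j$ is admissible, only sets in $\mathcal D$ contribute to its expansion (1). Averaging along real episodes and telescoping gives
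$$\langle\varphi^{(j)},\theta(b_C^j)\rangle-y^{(j)}=\frac{J^*(b_C^j)-J(\pi_j,b^*)}H\ge\frac{\varepsilon/2-3\gamma}H.$$
The inequality holds because line 4 did not return.

By Step 4, $\langle\psi^j,\theta(b^*)\rangle=y^{(j)}$. Also, $\langle\psi^j,\theta(b^j)\rangle$ differs from $\langle\varphi^{(j)},\theta(b^j_C)\rangle$ by at most $3Q\tau\le\varepsilon/(8H)$. Therefore
$$\langle\psi^j,v^j\rangle\ge\xi. \tag{12}$$

Let $\lambda=12\tau W$ and $\Sigma_j=\lambda I+\sum_{i<j}\psi^i(\psi^i)^\top$. By (11) and (7),
$$(v^j)^\top\Sigma_jv^j\le2Q\lambda+9n\kappa^2\le\xi^2.$$
With (12), Cauchy–Schwarz gives $(\psi^j)^\top\Sigma_j^{-1}\psi^j\ge1$. Thus $\det\Sigma_{j+1}\ge2\det\Sigma_j$.

By Hadamard's inequality, $\det\Sigma_{n+1}$ is at most the product of its diagonal entries. At most $R$ coordinates have $D\subseteq C$, and (10) controls the others. So
$$n\ln2\le\sum_{D\in\mathcal D}\ln\Big(1+\frac1\lambda\sum_j(\psi_D^j)^2\Big)\le R\ln\Big(1+\frac{nW^2}\lambda\Big)+\frac n4.$$
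Using $\ln2-\frac14>\frac13$ and $\ln(1+u)\le\sqrt u$, we obtain $n\le\frac34R^2W/\tau$. This contradicts the choice of $n$.

Any $n$ consecutive rounds therefore contain an alarm or a return. There are at most $M$ alarms, so the algorithm returns within $(M+1)n$ rounds. ∎

*Proof of Cor. 3.2.* Take $H=T=r=1$ and $\mathcal X=[d]$. Action $a$ reads selector $x$ with probability $u_x(a)/L$, and reads none with the remaining probability. Let $z$ be the value read, or $0$ if none is read. The return is a coin with bias $(1+\mu_0(a)/L-z)/2$.

Its mean is $\frac12+(\mu_0(a)-\langle u(a),b\rangle)/(2L)$, so Assumptions 2 and 3 hold. Given a bandit reward $Y$, a coin with bias $\frac12+Y/(2L)$ simulates a real episode. Apply Thm. 3.1 with accuracy $\varepsilon/(2L)$. ∎

### C.4 Proofs for the Hard Instances

*Proof of Thm. 4.1(a).* Let $t=\lfloor T/K\rfloor$ and $k=\lfloor1/(8\varepsilon)\rfloor\ge2$, so that $m=tk+1\ge3$. The mechanisms are the nonempty words over $[m]$ of length at most $K$. The actions are the words $a\in[m]^K$.

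For each $j\le K$, consider the $tk$ words that differ from the prefix $a_{1:j}$ in its last letter only. Divide them into $k$ groups of size $t$, and read one uniformly random group. This makes at most $T$ reads in total. The return is $0$ if a selector that was read fires, and a fair coin otherwise.

The faults are the $K$ prefixes of a secret word $a^*$. Action $a^*$ reads no fault and has value $1/2$. If $a$ first differs from $a^*$ at position $j$, the only fault it can read is $x=a^*_{1:j}$, and its value is $(1-b^*_x/k)/2$. Assumptions 1–3 thus hold with $r=1$. Every wrong action loses at least $1/(4k)\ge2\varepsilon$.

Let $\mathbb P_0$ be the law of the interaction when every action has mean $p_0=(1-1/k)/2$. The true means lie in $[1/4,1/2]$. They differ from $p_0$ by $1/(2k)$ at $a^*$ and by at most $\sigma/(2k)$ elsewhere. For such means $p$, we have $\mathrm{kl}(p_0,p)\le\frac{16}3(p-p_0)^2$.

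Suppose the debugger uses at most $n$ episodes, $n_a$ of them on action $a$. For any fixed rates, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a^*})\le\frac4{3k^2}\big(n\sigma^2+\mathbb E_0n_{a^*}\big).$$
Average over a uniform $a^*$ and over the rates. By the inequalities of Pinsker and Jensen, the probability of success is at most
$$m^{-K}+\sqrt{\frac{2n}{3k^2}\big(\sigma^2+m^{-K}\big)}.$$
Since $m^{-K}\le1/3$, success requires $n\ge k^2\min\{m^K,\sigma^{-2}\}/12$. Finally, $k\ge1/(16\varepsilon)$. ∎

*Proof of Thm. 4.1(b).* Put $\beta=\varepsilon/2^{K+3}$. We search a tree of sets $C$ with $|C|\le K$, starting from $\emptyset$.

Since $H=1$, the model $\mathcal M_{b^*_C}$ is a mixture of the models $\mathcal M_{\mathbf 1_D}$ with $D\subseteq C$. So $J(a,b^*_C)$ is a linear function of the known vector $v_C(a)=(J(a,\mathbf 1_D))_{D\subseteq C}$. Choose actions $a_1,\dots,a_p$, with $p\le2^K$, whose vectors form a basis of maximal volume for the span of all the $v_C(a)$. By Cramer's rule, $v_C(a)=\sum_i\lambda_i(a)v_C(a_i)$ with $|\lambda_i(a)|\le1$.

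Obtain estimates $y_i$ of the real values of the $a_i$ to accuracy $\beta$. Let $a_C$ maximize $\sum_i\lambda_i(a)y_i$, and estimate its real value to accuracy $\beta$ as well.

If $|C|<K$, create a child $C\cup\{x\}$ whenever $x\notin C$ is read with probability at least $\beta/K$ by one of these $p+1$ actions in some $\mathcal M_{\mathbf 1_D}$ with $D\subseteq C$. There are at most $(2^K+1)2^KKT/\beta$ children. The tree therefore has $2^{O(K^2)}(T/\varepsilon)^K$ nodes. By Hoeffding's inequality, the stated number of episodes makes all estimates accurate with probability $1-\delta$. Return the tested action with the largest estimate.

Take a node $C\subseteq B$ that is maximal under inclusion. In $\mathcal M_{b^*_C}$, each action tested at $C$ reads a member of $B\setminus C$ with probability at most $\beta$. Rollouts in $\mathcal M_{b^*_C}$ and $\mathcal M_{b^*}$ can be coupled to agree until such a read. Hence $|J(a,b^*)-J(a,b^*_C)|\le\beta$ for these actions.

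It follows that $\sum_i\lambda_i(a)y_i$ is within $2^{K+1}\beta$ of $J(a,b^*_C)$ for every $a$. By optimism,
$$J(a_C,b^*)\ge J^*(b^*_C)-(2^{K+2}+1)\beta\ge J^*(b^*)-(2^{K+2}+1)\beta.$$
The final selection loses at most $2\beta$ more, for a total of at most $\varepsilon$. ∎

*Proof of Thm. 4.2.* For (a), take $r$ groups of $m=\lfloor T/r\rfloor$ mechanisms. Each group contains one fault, with an independent rate uniform on $[1-1/(2r),1]$. An action names one mechanism in each group and reads all the selectors. The return is $0$ if every group contains a firing selector and the set of firing selectors differs from the named set. Otherwise the return is $1$.

The action that names the faults has value $1$. Every other action has value $1-\prod_{x\in B}b^*_x\le1/2$. Assumptions 1–4 hold.

For (b), let action $x\in\mathcal X$ read selector $x$ and return its value. There is one fault, with rate uniform on $[1/2,1]$.

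In both cases exactly one of the actions is $\varepsilon$-optimal. Until it is played, the observations have a law that does not depend on which action it is. If it is chosen uniformly, then $n$ episodes and one final guess find it with probability at most $(n+1)/|\mathcal A|$. Success therefore requires $n\ge\frac23|\mathcal A|-1$, where $|\mathcal A|=m^r$ in (a) and $|\mathcal A|=|\mathcal X|$ in (b). ∎
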